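# When does cross-validating the Huber parameter improve the super learner? A Stein effect for skewed outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Huber loss-based super learner is meant to lower mean squared error for skewed outcomes, with its robustification parameter chosen by cross-validation. We ask whether the benefit survives the cost of making this choice. For a fixed library and residuals with a lognormal-type tail, we find the difference in expected mean squared error between the Huber and standard super learners. With $d$ free weights, an intercept and errors independent of the covariates, the best fixed parameter gains $d^2$ in an explicit unit. Leave-one-out cross-validation gains $d(d-2)$, so it secures a positive share of the available gain exactly when $d\ge3$. A blend of the partial and nested cross-validation criteria gains $(d-1)^2$. Nested cross-validation with any fixed number of folds is eventually worse than the standard super learner, and its loss is polynomially larger than the gain from the best fixed parameter. The general results allow heteroscedastic errors and a misspecified library.

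Keywords: cross-validation, Huber loss, second-order risk, Stein effect, super learning

## 1 Introduction

A few very large observations can dominate an analysis of healthcare costs. Wu and Benkeser (2022) therefore proposed fitting the weights of a super learner (van der Laan et al., 2007) with the Huber loss, even when the goal is a small mean squared error (MSE). They select the robustification parameter $\lambda$ by *partial* or *nested* cross-validation, and their simulations favor ten-fold nested cross-validation. Their oracle inequality concerns Huber risk at a given $\lambda$. It leaves open whether the tuned procedure has smaller MSE than the standard super learner.

General theory does not settle this question. Oracle inequalities for cross-validation (van der Vaart et al., 2006) have remainders larger than the difference at issue. Results on adaptive Huber regression give rates and deviation bounds (Sun et al., 2020; Wang et al., 2021; Fan et al., 2024), but with fixed dimension and finite variance, least squares has the same rate. Bellec and Koriyama (2023) tune robust losses in a different regime, where the dimension is proportional to the sample size.

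The closest work comes from two other areas. In survey sampling, Searls (1966) showed that winsorizing at a suitable fixed level lowers the MSE of a sample mean. Rivest (1994) studied winsorizing at an order statistic. Rivest and Hurtubise (1995) approximated the gain at Searls' optimal level using extreme value theory, and our Theorem 1 is a regression counterpart of their calculation. For Gaussian means, Tibshirani and Rosset (2019) quantified the cost of tuning by an unbiased risk estimate. Shrinkage tuned in this way dominates least squares from dimension five, compared with dimension three for the estimator of James and Stein (1961).

Our contribution is to evaluate the Huber super learner at the *cross-validated* parameter. For leave-one-out cross-validation we obtain the exact leading constant of the gain, which can have either sign. For a fixed number of folds we prove that the gain is negative and find its order. The main difficulty is that the selected parameter is a discontinuous function of the data, while the expected gain is much smaller than its random fluctuations.

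## 2 Methods

### 2.1 Super learning

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $Y\ge0$. We isolate the meta-learning step by taking the candidates $Q_1,\dots,Q_K$ to be fixed bounded functions, as when they are trained on separate data. Ensembles have the form $Q_\alpha=\sum_k\alpha_kQ_k$, with $\alpha$ in a bounded polytope $\mathcal A$ such as the simplex. Let $R(\alpha)=E\{Y-Q_\alpha(X)\}^2$.

The Huber loss is $L_\lambda(r)=r^2/2$ for $|r|\le\lambda$, and $\lambda|r|-\lambda^2/2$ otherwise. The weights $\hat\alpha_\lambda$ minimize $\sum_iL_\lambda\{Y_i-Q_\alpha(X_i)\}$ over $\mathcal A$, so $\hat\alpha_\infty$ is the standard super learner. The *gain* of a possibly data-dependent parameter $\hat\lambda$ is
$$\Delta_n(\hat\lambda)=ER(\hat\alpha_\infty)-ER(\hat\alpha_{\hat\lambda}).$$

### 2.2 Selecting the robustification parameter

Split the sample into $V$ folds $I_1,\dots,I_V$ of equal size, and let $\hat\alpha_{\lambda,v}$ be the weights fitted without fold $v$. For a fixed library, the partial and nested criteria of Wu and Benkeser are
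$$\mathrm{CV}_{\rm p}(\lambda)=\sum_{i=1}^n\{Y_i-Q_{\hat\alpha_\lambda}(X_i)\}^2,\qquad \mathrm{CV}_V(\lambda)=\sum_{v=1}^V\sum_{i\in I_v}\{Y_i-Q_{\hat\alpha_{\lambda,v}}(X_i)\}^2 .$$
We search the whole interval $[\lambda_0,\infty]$, where $\lambda_0$ is any sufficiently large constant. Minimizers exist outside an event of negligible probability, and any measurable choice among them is allowed.

Since $\hat\alpha_\infty$ minimizes the in-sample squared error, partial cross-validation simply returns the standard super learner. Its criterion is nevertheless useful. We write $\hat\lambda_V$ for a minimizer of $\mathrm{CV}_V$, and $\hat\lambda^{\omega}$ for a minimizer of
$$(1-\omega)\,\mathrm{CV}_{\rm p}+\omega\,\mathrm{CV}_n,\qquad 0<\omega\le1 .$$
The case $\omega=1$ is leave-one-out cross-validation. Rescaling the penalty implicit in cross-validation in this way is an idea used by Burman (1989) and Arlot (2008).

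## 3 Gain over the standard super learner

### 3.1 Assumptions and the oracle gain

**(A1)** $R$ has a unique minimizer $\alpha_0$ over $\mathcal A$. It lies in the relative interior of a face $\mathcal F$ of dimension $d\ge1$, possibly $\mathcal A$ itself. With $\xi=Y-Q_{\alpha_0}(X)$, every vertex $\alpha\notin\mathcal F$ satisfies $E[\xi\{Q_\alpha(X)-Q_{\alpha_0}(X)\}]<0$.

We can then parametrize $\mathcal F$ by $Q_\alpha(X)=Q_{\alpha_0}(X)+Z^\top\beta$, where $Z=Z(X)\in\mathbb R^d$ is bounded, $EZZ^\top=I$ and $E\xi Z=0$. On this face, $R(\alpha)=R(\alpha_0)+|\beta|^2$.

**(A2)** $|Z|$ is bounded away from zero, and $\Omega=E\xi^2ZZ^\top$ is positive definite.

**(A3)** On some interval $[t_0,\infty)$, the residual $\xi$ has a nonincreasing conditional density given $X$. Its marginal hazard rate satisfies $h(t)\sim c_0(\log t)^\nu/t$ for some $c_0,\nu>0$.

**(A4)** As $t\to\infty$, the law of $Z$ given $\xi=t$ converges to that of a vector $Z_*$ with $m=EZ_*\ne0$.

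Assumption (A1) allows some candidates to receive zero weight and does not require any ensemble to equal $E(Y\mid X)$. On the simplex, the first part of (A2) says that the candidates with positive weight are never all close to one another. Assumption (A3) includes lognormal tails, for which $\nu=1$, and permits a point mass at zero cost. In (A4), $Z_*$ describes the individuals who incur extreme costs.

Define $q_n$ by $P(\xi>q_n)=1/n$, and put
$$\tau=E|Z_*|^2,\qquad \gamma=E(Z_*^\top m)^2/|m|^2,\qquad \kappa=E\big(|Z_*|^2Z_*^\top m\big).$$

**Theorem 1.** *Under (A1)–(A4), the best nonrandom parameter satisfies*
$$\sup_{\lambda\ge\lambda_0}\Delta_n(\lambda)=\{\tau^2+o(1)\}\frac{q_n^2}{|m|^2n^2}.$$

### 3.2 Leave-one-out cross-validation

**Theorem 2.** *Under (A1)–(A4), for each fixed $\omega\in(0,1]$,*
$$\Delta_n(\hat\lambda^\omega)=\big\{2\omega(\tau^2-2\gamma\tau+\kappa)-\omega^2\tau^2+o(1)\big\}\frac{q_n^2}{|m|^2n^2}.$$

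Leave-one-out cross-validation thus achieves the fraction $1-4\gamma/\tau+2\kappa/\tau^2$ of the oracle gain. This fraction can be negative.

The proof, in Appendix A.3, replaces the criterion by one that involves only the largest residuals. Translating all of those residuals together tilts the criterion by a monotone function. This lets us trap the selected parameter between two solutions with almost the same distribution. The argument is in the spirit of the isolation lemma of Mulmuley et al. (1987).

### 3.3 A fixed number of folds

**Theorem 3.** *Under (A1)–(A4), for each fixed $V\ge2$, as $n\to\infty$ through multiples of $V$,*
$$\Delta_n(\hat\lambda_V)=-\,n^{-4/3+o(1)}.$$
*In particular, $V$-fold nested cross-validation has larger expected MSE than the standard super learner for all large $n$.*

The oracle gain is only $n^{-2+o(1)}$, so the loss exceeds it by a factor $n^{2/3+o(1)}$. Chance differences between folds add noise to the criterion, and its minimizer truncates far too much. The balance between this noise and the bias resembles that in cube root asymptotics (Kim and Pollard, 1990). The proof is in Appendix A.4.

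## 4 Examples

### 4.1 Errors independent of the covariates

Suppose that $\xi$ is independent of $X$ and that the ensemble has an intercept, meaning $Z^\top c=1$ for some $c$. Then $m=EZZ^\top c=c$, so $|m|=\gamma=1$ and $\tau=\kappa=d$. The theorems give the following.

| Choice of $\lambda$ | Limit of $n^2\Delta_n/q_n^2$ |
|---|---|
| Best nonrandom value | $d^2$ |
| Blend with $\omega=1-1/d$ | $(d-1)^2$ |
| Leave-one-out | $d(d-2)$ |
| Partial cross-validation | $0$ |
| Nested, fixed $V$ | $-\infty$ |

The constants have a simple interpretation. On the scale $n^{-2}$, removing a total excess $s$ from the largest residuals costs $s^2$ in squared bias and saves $2q_ns$ of variance in each of $d$ directions. The best choice is $s=dq_n$, and leave-one-out cross-validation finds it. In doing so it removes nearly the same total from every sample, so it saves no variance in the direction of the intercept. What remains is $2(d-1)dq_n^2-d^2q_n^2=d(d-2)q_n^2$.

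### 4.2 Risk strata

Let the candidates be the indicators of $d$ strata, and let $\mathcal A$ be a box containing the stratum means in its interior. Suppose that costs are lognormal within strata, with a common log-scale variance. Suppose also that the largest mean is shared by exactly $r$ strata, each of probability $p$.

Extreme costs then come from those $r$ strata, so $\tau=1/p$, $|m|^2=\gamma=1/(rp)$ and $\kappa=1/(rp^2)$. In units of $q_n^2/n^2$, the oracle gains $r/p$ and leave-one-out cross-validation gains $(r-2)/p$. If one stratum produces the extremes, tuning is harmful however large $d$ is.

## 5 Discussion

Under our assumptions some value of $\lambda$ always improves on squared error. Whether cross-validation delivers an improvement depends on the number of folds and on how widely the extreme costs are spread across covariates. All these effects are of smaller order than the $n^{-1}$ excess risk of the standard super learner.

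Our results do not contradict the simulations of Wu and Benkeser, which retrain the candidates within folds and use a finite grid and gamma-based costs. We have not treated retrained candidates, gamma or Pareto tails, or a number of folds that grows more slowly than $n$.

# Supplementary Material

## A.1. Preliminaries

Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$, $\lambda$ or $\lambda_0$. Write $\ell=\log n$, $q=q_n$, $\nu'=\nu/(1+\nu)$ and
$$N(t)=nP(\xi>t),\qquad s(t)=nE(\xi-t)_+,\qquad a(t)=t/\{c_0(\log t)^\nu\}.$$

**Tail estimates.** Integrating the hazard rate gives, for large $t$ and $t_1\ge t$,
$$N(t_1)/N(t)\le(t_1/t)^{-t/\{2a(t)\}}.\tag{1}$$
It also gives $N\{t+ya(t)\}/N(t)\to e^{-y}$ locally uniformly as $t\to\infty$. By dominated convergence,
$$nE(\xi-t)_+^k\sim k!\,a(t)^kN(t),\qquad \int_t^\infty\sqrt{N}\le Ca(t)\sqrt{N(t)}.$$

Since $-\log P(\xi>t)\asymp(\log t)^{1+\nu}$ and $\xi$ is bounded below, $\xi$ has all moments. If $1\le N(t)\le\sqrt n$, then $t/a(t)\asymp\ell^{\nu'}$, and both $t$ and $a(t)$ are $n^{o(1)}$ *but exceed every power of $\ell$*. By (1), two such levels have ratio tending to one if their values of $N$ differ by at most a power of $\ell$.

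**A good event.** Let $\mathcal E$ be the event on which the following hold for the whole sample and, when $V$ is fixed, for each fold.

1. $\max_i|\xi_i|\le n^{0.01}$.
2. The sums of the finitely many polynomials in $(\xi_i,Q_1(X_i),\dots,Q_K(X_i))$ used below, each of degree at most two in $\xi_i$, are within $\ell\sqrt n$ of their means.
3. For all $t\ge t_0$, the sums of $1\{\xi_i>t\}$ and $Z_i1\{\xi_i>t\}$ are within $C\{\sqrt{N(t)\ell}+\ell\}$ of their means.

Bernstein's inequality gives $P(\mathcal E^c)=O(n^{-10})$. For item 2, truncate first. For item 3, take a union bound over levels at which $N$ is an integer and interpolate by monotonicity.

Put
$$S(\lambda)=\sum_i(\xi_i-\lambda)_+Z_i,\qquad U(\lambda)=\sum_i(\xi_i-\lambda+2)_+,\qquad \Xi=\max(q,\max_i\xi_i).$$
Integrating item 3 from $\lambda$ to $\Xi$ shows that on $\mathcal E$,
$$|S(\lambda)-ES(\lambda)|\le C\{a(\lambda)\sqrt{N(\lambda)\ell}+\Xi\ell\},\tag{2}$$
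and likewise within each fold. By (A4), $ES(\lambda)=s(\lambda)\{m+o(1)\}$ as $\lambda\to\infty$. Hence, for $\lambda\ge\lambda_0$,
$$U(\lambda)\le C\{s(\lambda)+\Xi\ell\},\qquad |S(\lambda)|\ge\tfrac12|m|s(\lambda)-C\Xi\ell.\tag{3}$$
In particular, taking $\lambda_0$ large makes $U/n$ uniformly as small as we wish.

For a set $T$ of observations, let $A_T=\sum_TZ_jZ_j^\top$ and $G_T=\sum_T\xi_jZ_j$, and let $S_T$ be the part of $S$ coming from $T$.

**Lemma 1.** *On $\mathcal E$, let $\lambda\ge\lambda_0$ and let $T$ be the whole sample or a training sample. The Huber weights are unique and lie in $\mathcal F$. Their coordinate $\beta_T$ satisfies $|Z^\top\beta_T|\le1$ and*
$$\beta_T=A_T^{-1}(G_T-D_T),\qquad D_T=\sum_{j\in T}(\xi_j-Z_j^\top\beta_T-\lambda)_+Z_j .$$
*Moreover, $|D_T|\le CU$ and $|D_T-S_T|\le CU(\ell/\sqrt n+U/n)$.*

**Proof.** Take a small ball about $\beta=0$ inside $\mathcal F$ on which $|Z^\top\beta|\le1$. Residuals are bounded below, so only positive residuals are truncated, and at most $U$ of them are. The displayed equation therefore says that the gradient along $\mathcal F$ vanishes.

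On the ball, its right side has norm at most $C(\ell/\sqrt n+U/n)$ and Lipschitz constant at most $CU/n$. It thus has a fixed point, near which the loss is strictly convex on $\mathcal F$. By (A1) and item 2, the derivative there toward each vertex outside $\mathcal F$ is positive, provided the ball and $U/n$ are small. Convexity gives uniqueness. The two bounds follow because the positive part is Lipschitz. ∎

We omit $T$ for the whole sample and use the subscript $v$ for the $v$th training sample. Since $nA^{-1}=I+O(\ell/\sqrt n)$ on $\mathcal E$ and $R$ is bounded on $\mathcal A$,
$$n^2\Delta_n(\hat\lambda)=E\big[2G^\top D-\{1+o(1)\}|D|^2+O(\ell^2|D|);\,\mathcal E\big]+o(1),\qquad D=D(\hat\lambda).\tag{4}$$
Expanding squares on $\mathcal E$ gives $n\{\mathrm{CV}_{\rm p}(\lambda)-\mathrm{CV}_{\rm p}(\infty)\}=nD^\top A^{-1}D$ and
$$n\{\mathrm{CV}_V(\lambda)-\mathrm{CV}_V(\infty)\}=n\sum_v\sum_{i\in I_v}(Z_i^\top A_v^{-1}D_v)^2+2\sum_vw_v^\top D_v,\tag{5}$$
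where $w_v=nA_v^{-1}\sum_{i\in I_v}(\xi_i-Z_i^\top A_v^{-1}G_v)Z_i$.

## A.2. Proof of Theorem 1

Fix $\lambda$ and write $s=s(\lambda)$. We have $EU\le Cs$, $EU^2\le C\{s^2+a(\lambda)s\}$ and
$$EG^\top S=nE\{\xi(\xi-\lambda)_+|Z|^2\}\le C\lambda s.$$
By Lemma 1, replacing $G^\top D$ by $G^\top S$ in (4) costs at most $C\ell^2E(U+U^2/\sqrt n)$.

If $\lambda\le q/2$, then $s/q\to\infty$ by (1). Lemma 1 and Jensen's inequality give $E[|D|^2;\mathcal E]\ge cs^2$. The other terms in (4) are $o(s^2)$, so the gain is negative.

If $\lambda>q/2$, then $U/n=o(1)$ on $\mathcal E$ and $E|S-ES|^2\le Ca(\lambda)s=o(\lambda s)$. Uniformly over this range,
$$n^2\Delta_n(\lambda)=\{2\tau+o(1)\}\lambda s-\{|m|^2+o(1)\}s^2+o(1).$$
For $\lambda>q$, we have $\lambda s\le nE\xi(\xi-q)_+=o(q^2)$. For $\lambda\le q$, the expression is at most $\{\tau^2+o(1)\}q^2/|m|^2$. This value is attained where $s(\lambda)=\tau q/|m|^2$, because $\lambda\sim q$ there. ∎

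## A.3. Proof of Theorem 2

**Step 1: the criterion.** Work on $\mathcal E$ with $V=n$. Let $e_j=(\xi_j-Z_j^\top\beta-\lambda)_+$, and choose $\theta_{ij}\in[0,1]$ such that
$$(\xi_j-Z_j^\top\beta_i-\lambda)_+-e_j=\theta_{ij}Z_j^\top(\beta-\beta_i).$$
Take $\theta_{ij}=1$ if both positive parts are nonzero, and $\theta_{ij}=0$ if both vanish. The matrix $H_i=\sum_{j\ne i}\theta_{ij}Z_jZ_j^\top$ has norm at most $CU$. Subtracting the equations of Lemma 1 gives
$$D_i=D-e_iZ_i+H_i(\beta-\beta_i),\qquad \beta-\beta_i=(A_i-H_i)^{-1}Z_i(\xi_i-Z_i^\top\beta-e_i).\tag{6}$$
In particular, $\sum_i|D_i-D|\le CU$.

If $r_i$ is the least squares residual, then $w_i=nA^{-1}Z_ir_i/(1-Z_i^\top A^{-1}Z_i)^2$. Since $\sum_iZ_ir_i=0$, we obtain $\sum_iw_i=\bar w+O(\ell/\sqrt n)$, where $\bar w=2E\xi|Z|^2Z$.

Let $\mathcal C(\lambda)$ be $n$ times the difference between the blended criterion at $\lambda$ and at $\infty$. By (5) and (6),
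$$\mathcal C(\lambda)=nD^\top A^{-1}D+2\omega\Big\{\sum_iw_i^\top D-\sum_ie_iw_i^\top Z_i+\sum_iw_i^\top H_i(\beta-\beta_i)\Big\}+O(U^2/n).\tag{7}$$
The term in braces is $O(\Xi U)$.

**Step 2: localization.** Partition $\mathcal E$ by the events
$$\mathcal K_1=\{\max_i\xi_i\le2q\},\qquad \mathcal K_k=\{2^{k-1}q<\max_i\xi_i\le2^kq\}\quad(k\ge2,\ 2^k\le n^{0.01}).$$
Put $\Lambda=2^k\ell$ and $\pi_k=N(2^{k-1}q)\ge P(\mathcal K_k)$. In this proof, $x\prec y$ and $x=O_\prec(y)$ mean $|x|\le\Lambda^Cy$, with $C$ independent of $k$. By (1),
$$\sum_{k\ge2}\Lambda^C\pi_k\to0\quad\text{for every }C.\tag{8}$$

Define $u<u_1$ by $N(u)=\Lambda^5$ and $N(u_1)=\Lambda^4$. By (1), $q/u\le\Lambda^{o(1)}$. It follows that $h(u)\prec1/q$ and $s(u_1)\ge\Lambda^2q$.

On $\mathcal E\cap\mathcal K_k$ we have $\Xi\ell\le\Lambda q$. For $\lambda\le u_1$, Lemma 1, (3) and (7) therefore give
$$\mathcal C(\lambda)\ge cs(\lambda)^2-C\Xi s(\lambda)>0=\mathcal C(\infty).$$
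Thus $\hat\lambda=\hat\lambda^\omega$ exceeds $u_1$. We may take it finite, since all fits are constant for large $\lambda$.

Call the observations in $J=\{j:\xi_j>u\}$ *extreme* and the others the *bulk*. Item 3 gives $1\le|J|\le2\Lambda^5$ and $\min_J\xi_j\le u_1-3$. Let $b=A_{J^c}^{-1}G_{J^c}$. The event
$$\mathcal B=\{1\le|J|\le2\Lambda^5,\ |G_{J^c}|\le C\ell\sqrt n,\ |b|\le C\ell/\sqrt n\}$$
is determined by $J$ and the bulk, and it contains $\mathcal E\cap\mathcal K_k$.

**Step 3: a criterion based on the extremes.** For a vector $x=(x_j)_{j\in J}$, define
$$S_x(t)=\sum_J(x_j-t)_+Z_j,\qquad W_x(t)=\sum_J(x_j-t)_+|Z_j|^2,$$
$$\Psi_x(t)=|S_x(t)|^2+2\omega\bar w^\top S_x(t)-2\omega\sum_Jx_j(x_j-t)_+|Z_j|^2,$$
$$\Theta_x(t)=2\omega\sum_JZ_j^\top\Omega Z_j\,1\{x_j>t\}.$$
The function $\Phi_x=\Psi_x+\Theta_x$ is lower semicontinuous and vanishes for large $t$. Let $\tilde D(x)$ and $\tilde W(x)$ be the values of $S_x$ and $W_x$ at its smallest minimizer over $t\ge\min_jx_j+2$.

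We use two properties. First, by (A2), increments of $S_x$ are bounded by a constant times the corresponding increments of $W_x$. Second, for every scalar $\varepsilon$,
$$\Phi_{x+\varepsilon}(t+\varepsilon)=\Phi_x(t)-2\omega\varepsilon W_x(t).\tag{9}$$

Now take $x_j=\xi_j-Z_j^\top b$ and $\lambda\ge\min_jx_j+2$, and work on $\mathcal E\cap\mathcal K_k$. This range of $\lambda$ contains $\hat\lambda$. Only extreme observations are truncated, so $\|H_i\|\prec1$. Also $U\prec q$.

From $A(\beta-b)=\sum_Jx_jZ_j-D$ and (6), all of $|Z_j^\top(\beta-b)|$ and $|Z_j^\top(\beta_i-b)|$ are bounded by a nonrandom $\delta\prec q/n$. Thus $|e_j-(x_j-\lambda)_+|\le\delta$. Equation (6) also gives $\beta-\beta_i-w_i/n\prec q/n^2+e_i/n$, whence
$$2\omega\sum_iw_i^\top H_i(\beta-\beta_i)=\frac{2\omega}n\sum_{j\in J}\sum_{i\ne j}\theta_{ij}(w_i^\top Z_j)^2+O_\prec(q^2/n).$$

Here $\theta_{ij}=1$ if $x_j>\lambda+\delta$, and $\theta_{ij}=0$ if $x_j\le\lambda-\delta$. The main term on the right therefore lies between $\hat\Theta(\lambda+\delta)$ and $\hat\Theta(\lambda-\delta)$, where $\hat\Theta$ is $\Theta_x$ with $Z_j^\top\Omega Z_j$ replaced by $n^{-1}\sum_{i\ne j}(w_i^\top Z_j)^2$. By (A2), each increment of $\hat\Theta$ is $1+O(\ell/\sqrt n)$ times that of $\Theta_x$.

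The remaining terms of (7) equal $\Psi_x(\lambda)+\rho(\lambda)+O_\prec(q^2/n)$, where
$$\rho=S_x^\top(nA^{-1}-I)S_x+2\omega\Big(\sum_iw_i-\bar w\Big)^\top S_x-2\omega\sum_J(x_j-\lambda)_+(w_j^\top Z_j-x_j|Z_j|^2).$$
Relative to increments of $W_x$, those of $\Psi_x$ are $O_\prec(q)$ and those of $\rho$ are $O_\prec(q/\sqrt n)$. In particular, moving $\lambda$ by $\delta$ changes either function by $O_\prec(q^2/n)$.

Put $\hat t=\hat\lambda+\delta$. For any $t\ge\min_jx_j+2$, the inequality $\mathcal C(\hat\lambda)\le\mathcal C(t+\delta)$ now yields
$$(\Psi_x+\hat\Theta)(\hat t)-(\Psi_x+\hat\Theta)(t)\le O_\prec(q/\sqrt n)\,|W_x(\hat t)-W_x(t)|+O_\prec(q^2/n).$$
Divide by the factor $1+O(\ell/\sqrt n)$ that relates the increments of $\hat\Theta$ and $\Theta_x$. The resulting change in the increment of $\Psi_x$ is absorbed on the right. Hence, for a nonrandom $\varepsilon$ with $q/\sqrt n\le\varepsilon\prec q/\sqrt n$,
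$$\Phi_x(\hat t)-\Phi_x(t)\le\omega\varepsilon|W_x(\hat t)-W_x(t)|+\omega\varepsilon^2 .$$

Choose $t$ to be the smallest minimizer of $\Phi_x-2\omega\varepsilon W_x$. The left side is then at least $2\omega\varepsilon\{W_x(\hat t)-W_x(t)\}$, so (9) gives $W_x(\hat t)\le\tilde W(x+\varepsilon)+\varepsilon$. The opposite tilt gives $W_x(\hat t)\ge\tilde W(x-\varepsilon)-\varepsilon$. The same argument without error terms shows that $\tilde W(x-\varepsilon)\le\tilde W(x)\le\tilde W(x+\varepsilon)$ for every $x$. Therefore
$$|D(\hat\lambda)-\tilde D(x)|\le C\{\tilde W(x+\varepsilon)-\tilde W(x-\varepsilon)\}+O_\prec(q/\sqrt n).\tag{10}$$

**Step 4: removing the bulk.** Condition on $J$ and the bulk, within $\mathcal B$. The extreme observations are then independent with law $P(\cdot\mid\xi>u)$. Consider their joint density multiplied by $1_{\mathcal K_k}$.

As a function of one residual, this density is nonincreasing on an interval and zero elsewhere, by (A3). Shifting that residual by at most $2\varepsilon$ changes the function in $L^1$ by at most $4\varepsilon$ times its value at the left endpoint. The endpoint is $u$ if $k=1$ or if another residual exceeds $2^{k-1}q$. Otherwise it is $2^{k-1}q$.

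Integrate over the other residuals and the covariates, and sum over $J$. The total change from shifting every residual is at most
$$4\varepsilon|J|\{h(u)|J|\pi_k+h(2^{k-1}q)\pi_k\}\prec\pi_k/\sqrt n.$$
The shifts may depend on the covariates and the bulk. Consequently, if $|g|\le M$ on the vectors concerned, passing from $\xi_J$ to $x$ or $x\pm\varepsilon$ changes $E[g;\mathcal B\cap\mathcal K_k]$ by $O_\prec(M\pi_k/\sqrt n)$.

Taking $g=\tilde W$ in (10), whose first term is nonnegative, gives
$$E[|D(\hat\lambda)-\tilde D(x)|;\mathcal E\cap\mathcal K_k]\prec q\pi_k/\sqrt n.$$
Next take $g(x)=(G_{J^c}+\sum_Jx_jZ_j)^\top\tilde D(x)$, for which $M\prec q\sqrt n$. At our vector $x$ it equals $G^\top\tilde D(x)+O_\prec(q/\sqrt n)$. Let $D^\circ$ equal $\tilde D(\xi_J)$ on $\mathcal K_k\cap\{1\le|J|\le2\Lambda^5\}$ and zero elsewhere. We obtain
$$E[G^\top D(\hat\lambda);\mathcal E\cap\mathcal K_k]=EG^\top D^\circ+O_\prec(q\pi_k)+O(n^{-2}).$$
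Taking $g=|\tilde D|^2$ gives the same relation between $E[|D(\hat\lambda)|^2;\mathcal E\cap\mathcal K_k]$ and $E|D^\circ|^2$.

The vector $D^\circ$ depends only on the extreme observations. Where it is nonzero, both it and
$$E(G\mid\text{extremes})=\sum_J\xi_jZ_j+(n-|J|)E(\xi Z\mid\xi\le u)$$
are $O_\prec(q)$, since $E\xi Z=0$. By (8), the slices $k\ge2$ contribute $o(q^2)$ to (4). As $q$ exceeds every power of $\ell$, we conclude that, with $k=1$,
$$n^2\Delta_n(\hat\lambda)=2EG^\top D^\circ-\{1+o(1)\}E|D^\circ|^2+o(q^2).\tag{11}$$

**Step 5: linearization.** From now on $k=1$ and $\Phi=\Phi_{\xi_J}$. Since $s(u)/q\to\infty$ and $s(q)/q\to0$, there is $\lambda_n\in(u,q)$ with
$$ES(\lambda_n)^\top E(Z\mid\xi>\lambda_n)=\omega\lambda_nE(|Z|^2\mid\xi>\lambda_n).$$
Write $a=a(\lambda_n)$ and $N=N(\lambda_n)$. Then $u\sim\lambda_n\sim q$, $N\asymp\ell^{\nu'}$ and
$$Na\sim\omega q\tau/|m|^2.\tag{12}$$

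For $\lambda=\lambda_n+ay$, set
$$M_1(y)=\frac{S(\lambda)}{Na},\qquad M_2(y)=\frac1N\sum_{\xi_j>\lambda}Z_j,\qquad M_3(y)=\frac1N\sum_{\xi_j>\lambda}|Z_j|^2 .$$
Write $\mu_r=EM_r$ and $\eta_r=M_r-\mu_r$. By (A3) and (A4), the three means converge to $e^{-y}m$, $e^{-y}m$ and $e^{-y}\tau$, together with their derivatives, uniformly on $|y|\le1/2$.

Let $\mathcal G_1$ be the event that $\max_i\xi_i\le\lambda_n+aN^{0.01}$ and that, for $r=1,2,3$ and $|y|\le1/2$,
$$|\eta_r(0)|\le N^{-0.48},\qquad|\eta_r(y)-\eta_r(0)|\le N^{-0.48}|y|^{1/2}+N^{-0.9}.$$
Let $\mathcal G\subset\mathcal G_1$ require in addition that, for every $t\ge u$, the sums of $1$, $Z_j$ and $|Z_j|^2$ over $\{\xi_j>t\}$ lie within $N^{0.01}\{\sqrt{N(t)}+N^{0.01}\}$ of their means. Apply (1) and Bernstein's inequality on a grid of size polynomial in $N$, and obtain the bounds on $\eta_1$ by integration. This gives $P(\mathcal G^c)\le\exp(-N^c)$, which is smaller than every negative power of $\ell$.

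On $\mathcal G$ we have $\Phi=\Phi_0+O_\prec(q)$, where
$$\Phi_0(\lambda)=|S(\lambda)|^2-2\omega\sum_j\xi_j(\xi_j-\lambda)_+|Z_j|^2 .$$
All extreme residuals are $q\{1+o(1)\}$, and $\lambda_n-u\le Ca\log N$ by (1). Integrating the bounds that define $\mathcal G$ and using (12) gives, uniformly in $\lambda\ge u$,
$$\Phi_0(\lambda)=(Na|m|)^2\{z^2-2z+o(1+z^2)\},\qquad z=s(\lambda)/(Na).$$
Thus the minimizer of $\Phi$ has $y=o(1)$.

On $\mathcal G_1$, let $D^*$ be the value of $S$ at the smallest minimizer of $\Phi$ over $|y|\le1/2$, and put $D^*=0$ elsewhere. Then $D^*=D^\circ$ on $\mathcal G$. Both vectors are $O_\prec(q)$, as is the $L^2$ norm of $E(G\mid\text{extremes})$. We may therefore replace $D^\circ$ by $D^*$ in (11).

Let $c_n=\omega\lambda_n/(Na)$, so $c_n\to|m|^2/\tau$. On $\mathcal G_1$, for almost every $|y|\le1/2$,
$$\frac1{2N^2a^2}\frac{d\Phi_0}{dy}=c_nM_3-M_1^\top M_2+O(N^{-0.99})=\varphi(y)+\zeta+O(N^{-0.48}|y|^{1/2}+N^{-0.9}),$$
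where
$$\varphi=c_n\mu_3-\mu_1^\top\mu_2,\qquad \zeta=(c_n\eta_3-\eta_1^\top\mu_2-\mu_1^\top\eta_2)(0).$$
By the choice of $\lambda_n$, $\varphi(0)=0$. Also $\varphi'(y)\to|m|^2(2e^{-2y}-e^{-y})$, which is positive on this interval.

The root $y^*$ of $\varphi+\zeta$ is thus $O(N^{-0.48})$. When $|y-y^*|\ge N^{-2/3}$, the error term in the derivative is $o(|y-y^*|)$. So $\Phi_0$ exceeds its minimum by at least $cN^{2/3}a^2$ when $|y-y^*|\ge2N^{-2/3}$. This dominates $\Phi-\Phi_0=O_\prec(q)$, and the minimizer of $\Phi$ lies within $2N^{-2/3}$ of $y^*$.

Now $y^*=-\{1+o(1)\}\zeta/|m|^2$, and $\zeta$ and $\eta_1(0)$ are $O(N^{-1/2})$ in $L^4$. Evaluating $M_1$ at the minimizer gives
$$\frac{D^*}{Na}=\mu_1(0)+\eta_1(0)+\frac{m\zeta}{|m|^2}+o_{L^2}(N^{-1/2}).\tag{13}$$

Every term of (13) depends only on the observations with $\xi_j>\lambda_n-a$. The conditional mean of $G$ given those observations has $L^2$ norm $O(q\sqrt N)$. The remainder in (13) therefore contributes $o(q^2)$ to $EG^\top D^*$.

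The other contributions are covariances of sums of independent terms. By (A3) and (A4),
$$\frac{EG^\top\eta_1(0)}q\to\tau,\qquad \frac{E(G^\top m)\eta_3(0)}q\to\kappa,\qquad \frac{E(G^\top m)\{m^\top\eta_r(0)\}}q\to\gamma|m|^2\quad(r=1,2).$$
It follows that
$$EG^\top D^*=Naq\{\tau+\kappa/\tau-2\gamma+o(1)\},\qquad E|D^*|^2\sim(Na|m|)^2 .$$
Substituting these and (12) into (11) proves the theorem. ∎

## A.4. Proof of Theorem 3

Here $\prec$ means bounded up to a fixed power of $\ell$. Choose $\lambda_*$ with $N(\lambda_*)^3a(\lambda_*)^2=n$, and put
$$a=a(\lambda_*),\qquad N_0=N(\lambda_*),\qquad s_0=N_0a=(na)^{1/3}.$$
Then $a=n^{o(1)}$, and $a$ exceeds every power of $\ell$. We show that $-n^2\Delta_n(\hat\lambda_V)$ lies between $\ell^{-C}s_0^2$ and $\ell^Cs_0^2$. Define $u$ by $N(u)=\ell^2N_0$, and again call an observation extreme if $\xi_j>u$.

**Step 1: the criterion.** Let $G^{(v)}$ and $S^{(v)}$ be the parts of $G$ and $S$ from fold $v$. Put
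$$F_v=S^{(v)}-S/V,\qquad c_V=\frac{V^2}{(V-1)^2},\qquad \Pi=|S|^2+\frac{c_V}V\sum_v|F_v|^2 .$$
On $\mathcal E$ we have $w_v=c_V(G^{(v)}-G/V)+O(\ell^2)$. By Lemma 1, the right side of (5) equals
$$\Pi(\lambda)-2c_V\sum_vG^{(v)\top}F_v(\lambda)+O(\ell^2U+\ell U^2/\sqrt n+U^3/n).\tag{14}$$
By (2),
$$|F_v(\lambda)|\le Ca(\lambda)\sqrt{N(\lambda)\ell}+n^{0.02}.\tag{15}$$

For $\lambda\le u$ we have $s(\lambda)\sqrt{N(\lambda)}\ge c\ell^3\sqrt n$, so the middle term of (14) is $o\{s(\lambda)^2\}$. By (3) and the smallness of $U/n$, the whole expression is positive. Thus $\hat\lambda_V>u$.

For $\lambda\ge u$, (3) shows that the error in (14) is $O_\prec(|S|+n^{0.02})$. On the same range, (3) and (15) give
$$|F_v|\le n^{0.03}(\sqrt{|S|}+1),\qquad|S|\le\sqrt\Pi\le|S|+n^{0.1}\prec s_0.\tag{16}$$

By item 3, $-dS/d\lambda=N(\lambda)\{m+o(1)\}$ as long as $N(\lambda)\ge\ell^2$. These increments lie in a narrow cone about $m$, and the rest of the path $S$ has length at most $n^{0.02}$. Hence, for $\lambda,\lambda'\ge u$,
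$$|S(\lambda)-S(\lambda')|\le2\big|\sqrt{\Pi(\lambda)}-\sqrt{\Pi(\lambda')}\big|+Cn^{0.1}.\tag{17}$$

For levels at least $u$, the bounds (15)–(17) use only item 1 and item 3 for $t\ge u$. These conditions define an event $\mathcal E'\supset\mathcal E$ determined by the extremes.

**Step 2: Gaussian coupling.** We use Theorem 1.1 of Zhai (2018): a sum of $k$ independent, identically distributed, centered vectors in $\mathbb R^d$ of norm at most $M$ can be coupled with a centered Gaussian vector of the same covariance at $L^2$ distance at most $5\sqrt dM(1+\log k)$.

Condition on the extremes, within $\mathcal E'$. The bulk terms $\xi_iZ_i$ are independent, are bounded by $Cu\prec a$, and have covariance $\Omega_u\to\Omega$. Apply the coupling in each fold, and rescale to correct for the missing extreme observations. The rescaling costs $O(N(u)/\sqrt n)=o(1)$ in $L^2$. We obtain
$$G^{(v)}=\bar G_v+\Gamma_v+\rho_v,$$
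where $\bar G_v=E(G^{(v)}\mid\text{extremes})$ and the $\Gamma_v$ are conditionally independent $\mathcal N(0,n\Omega_u/V)$ vectors. The total error $\rho=\sum_v|\rho_v|$ has $L^2$ norm $O_\prec(a)$. Direct calculation gives $E|\bar G_v|^2\prec a^2N_0$, and $|\bar G_v|\le n^{0.4}$ on $\mathcal E'$.

Let $B(\lambda)=2c_V\sum_v(\bar G_v+\Gamma_v)^\top F_v(\lambda)$. Since $\sum_vF_v=0$, this depends on the vectors $\bar G_v+\Gamma_v$ only through their contrasts. Given the extremes, the contrasts are independent of $\sum_v\Gamma_v$. By (14) and (16), on $\mathcal E$ and for $\lambda\ge u$, the criterion equals
$$\Pi-B+O_\prec\{\sqrt\Pi+n^{0.1}(1+\rho^2)\}.\tag{18}$$

**Step 3: the cross term.** Let $\lambda(t)$ be the smallest minimizer of $\Pi-tB$ on $[u,\infty)$. Put $p_t=\sqrt{\Pi(\lambda(t))}$, $\hat p=\sqrt{\Pi(\hat\lambda_V)}$ and $\varepsilon=s_0^{-1/2}$. Add the inequality defining $\lambda(t)$ to $t$ times the inequality defining $\hat\lambda_V$. The terms in $B$ cancel, and (18) gives, for $t=1\pm\varepsilon$,
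$$(t-1)(\hat p^2-p_t^2)\le O_\prec\{\hat p+p_t+n^{0.1}(1+\rho^2)\}.$$
So $\hat p$ lies within $O_\prec\{\sqrt{s_0}+s_0^{1/4}n^{0.05}(1+\rho)\}$ of the interval $[p_{1-\varepsilon},p_{1+\varepsilon}]$. The same argument without errors shows that this interval contains $p_1$.

The contrasts form a nondegenerate Gaussian vector of fixed dimension, with standard deviations of order $\sqrt n$ and mean $O(n^{0.4})$. Multiplying it by $1\pm\varepsilon$ changes its law by $O(\varepsilon)$ in total variation. Hence $E(p_{1+\varepsilon}-p_{1-\varepsilon}\mid\text{extremes})\prec\varepsilon s_0=\sqrt{s_0}$.

Put $D^\circ=S(\lambda(1))1_{\mathcal E'}$. By (17) and Lemma 1,
$$E[|D(\hat\lambda_V)-D^\circ|;\mathcal E]\prec\sqrt{s_0}.\tag{19}$$
Conditional independence gives $E(\sum_v\Gamma_v)^\top D^\circ=0$. Therefore
$$E[G^\top D(\hat\lambda_V);\mathcal E]\prec\sqrt{ns_0}+a\sqrt{N_0}\,s_0\prec s_0^2/\sqrt a.\tag{20}$$

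**Step 4: the quadratic term.** Choose $\lambda^\dagger$ with $N(\lambda^\dagger)=N_0/\ell$. On $\mathcal E'$, $\Pi(\lambda^\dagger)\le Cs_0^2/\ell^2$.

The vector $F_1(\lambda^\dagger)$ is a centered sum of independent terms. Its second moment is of order $a^2N_0/\ell$, and its fourth moment is of the order of the square of this. By the Paley–Zygmund inequality, $|F_1(\lambda^\dagger)|\ge ca\sqrt{N_0/\ell}$ with probability at least $c$.

On this event and $\mathcal E'$, the variable $B(\lambda^\dagger)$ is conditionally Gaussian. Its standard deviation is at least $cs_0^2/\sqrt\ell$, because $\sqrt n\,a\sqrt{N_0}=s_0^2$, and its mean is $O(n^{0.6})$. Thus, with probability at least $c$,
$$B(\lambda(1))\ge B(\lambda^\dagger)-\Pi(\lambda^\dagger)\ge cs_0^2/\sqrt\ell.$$

The function $a(\lambda)^3N(\lambda)$ is eventually decreasing, so $\{a(\lambda)^2N(\lambda)\}^2\prec a^2s_0s(\lambda)$ for $\lambda\ge u$. By (15), with probability tending to one,
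$$B(\lambda)\prec s_0^2\{s(\lambda)/s_0\}^{1/4}+n^{0.52}\qquad\text{for all }\lambda\ge u.$$
Comparing the last two displays shows that $s(\lambda(1))\ge\ell^{-C}s_0$ with probability at least $c$. Together with (3), (16) and (19), this gives
$$\ell^{-C}s_0^2\le E[|D(\hat\lambda_V)|^2;\mathcal E]\le\ell^Cs_0^2.$$

Since $a$ exceeds every power of $\ell$, this term dominates (20) and the remaining terms of (4). Finally, $s_0^2/n^2=n^{-4/3+o(1)}$, which proves the theorem. ∎
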